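\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newproof{proof}{Proof}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\begin{frontmatter}
\title{A dichotomy for solving systems of rational matrix equations by eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines which square systems of rational matrix equations with free right-hand sides can be reduced to eigenvalue problems of moderate order. The number of unknowns is arbitrary and coefficients may be repeated. We assume that the Jacobian is nonsingular at one scalar point. For $n\times n$ unknowns there are then only two possibilities. Either every regular solution is obtained by arithmetic operations and $O(n)$ eigenvalue problems of order $O(n^2)$, or, for almost all data, every solution requires an eigenvalue problem of order exponential in $n$. The first case occurs exactly when distinct solutions are separated by a Sylvester-type factor of the determinant of the Newton step. The dichotomy extends to equations with transposes or conjugate transposes, if the assumption holds for the system together with its adjoint. As an application we classify word equations and prove a conjecture of Hillar, Levine and Rhea.
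\end{abstract}
\end{frontmatter}

\section{Introduction}
The classical direct methods for nonlinear matrix equations replace the equation by an eigenvalue problem. For example, a solution of the unilateral equation
\[
A_mX^m+\cdots+A_1X+A_0=0,\qquad A_i,X\in\C^{n\times n},
\]
is read off from a deflating subspace of the companion pencil of order $mn$ \cite{GLR}, and Riccati equations are solved with a pencil of order $2n$ \cite{LR}. Lin and Chiang \cite{LC} applied this idea to
\begin{itemize}
\item[1.] the standard Sylvester equation $AX+XB=C$,
\item[2.] the $\star$-Sylvester equation $AX+X^\star B=C$, where $\star=\top$ or $\star=H$,
\end{itemize}
and suggested that it could lead to solvers for other types of equations. They also observed that these two equations are the Newton steps of the Riccati and the $\star$-Riccati equation. For $\star=\top$ the latter has since been solved through a palindromic pencil \cite{BIMP}. Our aim is to find out how far eigenvalue methods reach. It turns out that the Newton step decides this.

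We consider square systems
\begin{equation}\label{sys}
F_i(X_1,\ldots,X_g;B_1,\ldots,B_h)=C_i,\qquad i=1,\ldots,g,
\end{equation}
in $n\times n$ matrices. Each $F_i$ is an arbitrary expression formed from the unknowns $X_j$, the coefficients $B_j$ and complex scalars by sums, products and inverses. We assume that for $n=1$ the Jacobian with respect to the unknowns is nonsingular at some point. A solution is \emph{regular} if the Jacobian is nonsingular there. We prove that exactly one of the following holds.
\begin{itemize}
\item[(I)] Every regular solution can be computed from the data by arithmetic operations and $O(n)$ eigenvalue problems of order $O(n^2)$ (Theorem~\ref{upper}).
\item[(II)] There is $c>0$ such that, for large $n$ and almost all data, no solution can be computed by finitely many arithmetic operations and eigenvalue problems of order less than $2^{cn}$ (Theorem~\ref{lower}).
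\end{itemize}
The criterion that distinguishes the two cases is given in Definition~\ref{sep}. In particular, (I) holds whenever the Newton step is a Sylvester equation. Statement (I) bounds the number and the order of the eigenvalue problems, but not the number of arithmetic operations. Statement (II) concerns exact methods and does not exclude convergent iterations.

The closest earlier results deal with particular families. Bourgeois \cite{Bou} showed that the generic unilateral equation is equivalent to a scalar equation of degree $mn$ with symmetric Galois group, and studied several other quadratic equations for $n=2$. Hillar, Levine and Rhea \cite{HLR} found infinite families of word equations that are not solvable by radicals, and conjectured a classification. For sparse systems in commuting variables, solvability by radicals was settled by Esterov \cite{Est}. Three ideas used below come from elsewhere. The link between two solutions and a singular derivative underlies Pascoe's inverse function theorem \cite{Pas}. The counting argument in Section~3 was suggested by the set-pair method of Bollob\'as \cite{Bol}. Connectedness theorems were used to force ramification by Gaffney and Lazarsfeld \cite{GL}.

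Section~2 fixes the model of computation and states the criterion. Sections~3 and~4 prove (I) and (II). Section~5 treats $\star$-equations, word equations and two examples, and Section~6 contains concluding remarks.

\section{Preliminaries}
Let $\F\subset\C$ be a countable algebraically closed field, closed under conjugation, that contains the scalars occurring in the system. A point is \emph{generic} if its coordinates are algebraically independent over $\F$. Almost all real or complex points are generic.

\begin{Definition}
An \emph{$m$-tower} of length $q$ over a field $K$ is a chain of fields $K=K_0\subset\cdots\subset K_q$ with $[K_i:K_{i-1}]\le m$. Let $\Phi$ be a rational self-map of $\C^N$, defined over $\F$, whose Jacobian determinant is not identically zero. We write $\mu(\Phi)$ for the least $m$ such that a generic point $x$ has its coordinates in an $m$-tower over $\F(\Phi(x))$.
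\end{Definition}

An eigenvalue of a regular pencil of order $m$ generates an extension of degree at most $m$. Conversely, every such extension is generated by an eigenvalue of a companion matrix of order at most $m$. Hence the $m$-towers contain exactly what can be computed by arithmetic operations and eigenvalue problems of order at most $m$. This includes bases of spectral deflating subspaces, and so the limits of doubling algorithms such as the one in \cite{LC}.

Recall that a \emph{section} of a group is a quotient of a subgroup.

\begin{lemma}\label{tower}
\begin{itemize}
\item[i)] If a generic $x$ lies in an $m$-tower of length $q$ over $\F(\Phi(x))$, then so does every regular point $x$ of $\Phi$.
\item[ii)] Let $G$ be the Galois group of the normal closure of the function field $\C(x)$ over $\C(\Phi(x))$. If $\Alt(j)$, $j\ge5$, is a section of $G$, then $\mu(\Phi)\ge j$.
\end{itemize}
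\end{lemma}
\begin{proof}
i) Put $K_0=\F(\Phi(x))$ and let $\tau$ be a vector of indeterminates. The power series $x(\tau)$ with $x(0)=x$ and $\Phi(x(\tau))=\Phi(x)+\tau$ has algebraically independent coordinates. It therefore lies in an $m$-tower of length $q$ over $K_0(\tau)$. Extend the lexicographic valuation of $\C[[\tau]]$ to an algebraic closure of its fraction field. Residue degrees do not exceed degrees, so the residue fields of the tower form an $m$-tower over $K_0$ containing $x$.

ii) The normal closures of the fields of an $m$-tower form a chain in which each step has a Galois group contained in a product of copies of $\Sym(m)$. A simple section of $G$ is a section of one step, hence of $\Sym(m)$. Thus $j!/2\le m!$ and $j\le m$. \qed
\end{proof}

By adding the trivial equations $B_j=B_j$, we write \eqref{sys} as
\[
\varphi(X)=a,\qquad X,a\in\M_n:=(\C^{n\times n})^r,\quad r=g+h.
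\]
Direct sums and similarities act on all $r$ components at once. We write $\mu_n$ for the value of $\mu$ at the map $\varphi$ on $\M_n$. By the usual linearization of rational expressions \cite[Chapter 7]{Cohn},
\[
\varphi_i(X)=(u_i^\top\otimes I)\,\cL(X)^{-1}(v_i\otimes I),\qquad
\cL(X)=L_0\otimes I+\sum_{j=1}^rL_j\otimes X_j,
\]
where $L_j\in\F^{t\times t}$ and $u_i,v_i\in\F^t$ do not depend on $n$. We take $\det\cL(X)\ne0$ as the domain of $\varphi$. With $\cL(X)^{-1}$ as an additional unknown, B\'ezout's theorem shows that there are at most $2^{t^2n^2}$ regular solutions.

For $P\in\M_n$, $Q\in\M_m$ and $H\in(\C^{n\times m})^r$ define
\[
J(P,Q)[H]_i=-(u_i^\top\otimes I)\,\cL(P)^{-1}\Big(\sum_jL_j\otimes H_j\Big)\cL(Q)^{-1}(v_i\otimes I).
\]
The operator of the Newton step at $X$ is $J(X,X)$. One obtains $J(P,Q)$ from it by evaluating the coefficients on the left of $H$ at $P$ and those on the right at $Q$. Put
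\[
\Delta(P,Q)=\det\cL(P)^{tm}\det\cL(Q)^{tn}\det J(P,Q),\qquad
D(P,Q)=\Delta(P,Q)\Delta(Q,P).
\]
By a Schur complement, $\Delta(P,Q)$ is the determinant of the linear map
\[
(H,U,V)\mapsto\Big(\big(-(u_i^\top\otimes I)V(v_i\otimes I)\big)_i,\ \cL(P)U-\sum_jL_j\otimes H_j,\ V\cL(Q)-U\Big).
\]
So $D$ is a polynomial of degree at most $2t^2nm$ in $Q$. It is invariant under similarity in each argument, and
\begin{equation}\label{mult}
D(P,Q)=D(Q,P),\qquad D(P\oplus P',Q)=D(P,Q)D(P',Q).
\end{equation}
A point $X$ is regular if and only if $D(X,X)\neq0$. Hence the direct sum of two regular points $P$ and $Q$ is regular if and only if $D(P,Q)\ne0$. Our standing assumption is that
\begin{equation}\label{N}
\text{there is a regular point } z\in\M_1.
\end{equation}
We may take $z\in\F^r$. By \eqref{mult}, $D(zI_n,zI_m)\ne0$ for all $n$ and $m$.

We regard polynomials up to scalar multiples, as points of a projective space. There is a dense, Zariski open and similarity invariant set $\cO_{n,m}\subset\M_n$ on which the factorization of the polynomial $D(P,\cdot)$ on $\M_m$ has constant type. We choose it so that the distinct irreducible factors are locally holomorphic maps $P\mapsto\Gamma_P$ of constant rank.

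\begin{Definition}\label{sep}
An irreducible factor $\Gamma_P$ is a \emph{Sylvester factor} if the map $P\mapsto\Gamma_P$ has rank at most one. The system is \emph{separated} if, for every $n$ and all regular points $X\in\cO_{n,n}$ and $X'\ne X$ with $\varphi(X')=\varphi(X)$, some Sylvester factor of $D(X,\cdot)$ vanishes at $X'$.
\end{Definition}

The name comes from the operator $H\mapsto\alpha(P)H+H\beta(Q)$. Its determinant is the product of the terms $\det(\lambda I+\beta(Q))$ over the eigenvalues $\lambda$ of $\alpha(P)$, and each term depends on $P$ through one scalar. Note also that $J(X,X')[X-X']=\varphi(X)-\varphi(X')$. Thus \emph{some} factor of $D(X,\cdot)$ always vanishes at $X'$, and the definition only asks of which kind it is.

We need two known results. The first is a case of Grothendieck's connectedness theorem \cite[Exp.~XIII, Th.~2.1]{SGA2}; see also \cite[Chapter 19]{BS}.

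\begin{theorem}\label{conn}
Let $\pi$ be a finite holomorphic map from a normal complex space of pure dimension $N$ to an open subset of $\C^N$. Let $Z$ be a linear subspace containing $\pi(y)$. Then the irreducible components of the germ of $\pi^{-1}(Z)$ at $y$ have dimension $\dim Z$. Any two of them are joined by a chain of components in which neighbours meet in codimension one.
\end{theorem}

The second is due to Mar\'oti \cite[Theorem 1.1]{Mar} and depends on the classification of finite simple groups.

\begin{theorem}\label{prim}
A primitive permutation group of degree $d$ either has order at most $d^{1+\log_2d}$, or is one of four Mathieu groups, or is a subgroup of $\Sym(m)\wr\Sym(\rho)$ containing $\Alt(m)^\rho$, where $d=\binom mj^\rho$ for some $0<j<m$.
\end{theorem}

\section{Separated systems}
We first show that $D(X,\cdot)$ has only $O(n)$ irreducible factors.

\begin{lemma}\label{few}
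For generic $X\in\M_n$, the polynomial $D(X,\cdot)$ on $\M_n$ has at most $q:=4t^2n$ irreducible factors.
\end{lemma}
\begin{proof}
It suffices to show that an irreducible factor $\Gamma$ has degree $d>n/2$. We have $\Gamma(zI)\ne0$. The connected group $GL_n$ fixes $\Gamma$ up to a scalar, and evaluation at $zI$ shows that the scalar is $1$.

Suppose that $2d\le n$, and expand $\Gamma$ in the entries of $Q-zI$. By invariance under diagonal similarity, the row indices of each monomial are the same as its column indices. A monomial of degree $d$ thus involves at most $d$ indices. By invariance under permutations, $\Gamma(Q_1\oplus zI)$ has degree $d$ in $Q_1\in\M_d$.

For $Q_1,Q_2\in\M_d$, the polynomial $\Gamma(Q_1\oplus Q_2\oplus zI)$ divides $D(X,Q_1)D(X,Q_2)$. So it has the form $\Gamma_1(Q_1)\Gamma_2(Q_2)$. Both factors have degree $d$, which is impossible. \qed
\end{proof}

\begin{theorem}\label{upper}
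Suppose that \eqref{N} holds and the system is separated. Then every regular solution $X\in\M_n$ of $\varphi(X)=a$ lies in a $2q^2$-tower of length at most $q$ over $\F(a)$, where $q=4t^2n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{tower} we may take $X\in\cO_{n,n}$ generic. Suppose that a finite extension $K$ of $\F(a)$ has been constructed. Let $S$ be the set of conjugates of $X$ over $K$. They are generic solutions of the same equation. If $|S|=1$, then $X$ is defined over $K$ and we are done.

Otherwise each $X'\in S\setminus\{X\}$ is a zero of a Sylvester factor of $D(X,\cdot)$. By Lemma~\ref{few}, one such factor $\Gamma$ vanishes on a subset $S'\subset S$ with
\[
|S'|\ge(|S|-1)/q\ge|S|/(2q).
\]
Consider the algebraic set $V=\{P:\Gamma\text{ divides }D(P,\cdot)\}$. It has codimension at most one at $X$, because $\Gamma$ is a Sylvester factor. It contains no $X'\in S'$, because $D(X',X')\ne0$. Hence $V$ contains an irreducible hypersurface $\{\Theta=0\}$ through $X$.

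By the symmetry of $D$, the polynomial $\Theta$ divides $D(X',\cdot)$ whenever $\Gamma(X')=0$. It does not divide $D(X,\cdot)$, since $\Theta(X)=0$. Normalize one coefficient of $\Theta$ to be $1$, so that all its coefficients are algebraic over $K$. Each conjugate of $\Theta$ over $K$ divides $D(X',\cdot)$ for at least $|S'|$ points $X'\in S$, and each $D(X',\cdot)$ has at most $q$ factors. So $\Theta$ has at most $q|S|/|S'|\le2q^2$ conjugates, and its coefficients generate an extension $K'$ of degree at most $2q^2$.

If $X''$ is conjugate to $X$ over $K'$, then $\Theta$ does not divide $D(X'',\cdot)$, so $\Gamma(X'')\ne0$. When we repeat the construction with $K'$, the factor $\Gamma$ is therefore never used again. The process stops after at most $q$ steps. \qed
\end{proof}

\begin{corollary}\label{newton}
Suppose that \eqref{N} holds and that the derivative of \eqref{sys} with respect to the unknowns is a composition of maps of the form
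\[
H\mapsto\alpha H\beta+\gamma H\delta\qquad\text{or}\qquad
(H,H')\mapsto(\alpha H+H'\beta,\ \gamma H+H'\delta),
\]
where $\alpha,\beta,\gamma,\delta$ are rational expressions defined at $z$. Then the system is separated.
\end{corollary}
\begin{proof}
Put the pencil $\alpha(P)-\lambda\gamma(P)$ in generalized Schur form. The determinant of either map becomes a product of terms $\det(\lambda\beta(Q)+\lambda'\delta(Q))$ with scalars $\lambda,\lambda'$. Up to scalar multiples these terms belong to a fixed one-parameter family, so their irreducible factors are Sylvester factors. The same argument applies to $J(Q,P)$. The remaining factors of $D(P,\cdot)$ come from denominators and do not depend on $P$. \qed
\end{proof}

\section{Systems that are not separated}
Throughout this section, $X_0\in\cO_{s,s}$ and $X_1\ne X_0$ are regular points with the same image, and no Sylvester factor of $D(X_0,\cdot)$ vanishes at $X_1$. The polynomials $D(P,\cdot)$ are always taken on $\M_s$. Let $\cG$ be the set of irreducible factors of $D(X_0,\cdot)$ that vanish at $X_1$. None of them divides $D(X_1,\cdot)$, because $X_1$ is regular.

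Direct sums of copies of $X_0$ and $X_1$ give exponentially many solutions in large dimension. We will show that the Galois group can move any one of them while fixing the others, and that this happens inside a single primitive action. The reason is the next lemma: a factor that is not a Sylvester factor cannot be attached to just one direct summand.

\begin{lemma}\label{spread}
Let $\Gamma\in\cG$ and $1\le j\le k$. Let $P_1,\ldots,P_j$ be sufficiently close to $X_0$, with $\Gamma_{P_1},\ldots,\Gamma_{P_j}$ distinct, and let $P_{j+1},\ldots,P_k$ be sufficiently close to $X_1$. Let $\Theta$ be a limit of irreducible factors of $D(P,\cdot)$ as $P\in\cO_{ks,s}$ tends to $P_1\oplus\cdots\oplus P_k$. If $\Gamma_{P_1}$ divides $\Theta$, then so do $\Gamma_{P_2},\ldots,\Gamma_{P_j}$.
\end{lemma}
\begin{proof}
Let $U=\{P\in\M_{ks}:D(P,\cdot)\not\equiv0\}$. Take the closure, over $U$, of the set of pairs $(P,\Theta)$ in which $P\in\cO_{ks,s}$ and $\Theta$ is an irreducible factor of $D(P,\cdot)$. At every point of the closure $\Theta$ divides $D(P,\cdot)$, so the closure is finite over $U$. Let $\pi:\cC\to U$ be its normalization. The group $GL_{ks}$ acts on $\cC$ without changing $\Theta$.

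Let $Z\subset\M_{ks}$ be the subspace of direct sums $P_1\oplus\cdots\oplus P_k$. Let $y\in\cC$ lie over $X_0^{\oplus j}\oplus X_1^{\oplus(k-j)}$. For $P\in Z$ near $\pi(y)$ we have
\[
D(P,\cdot)=\Gamma_{P_1}^{e}\cdots\Gamma_{P_j}^{e}\,R_P,
\]
where no $\Gamma_{P_i}$ divides $R_P$. Divisibility is a closed algebraic condition. Hence each component of the germ of $\pi^{-1}(Z)$ at $y$ has exponents $(m_1,\ldots,m_j)$ such that, throughout this component,
\[
\Theta=\Gamma_{P_1}^{m_1}\cdots\Gamma_{P_j}^{m_j}\cdot(\text{a divisor of }R_P).
\]
Two components with different exponents can meet only over points where two of the $\Gamma_{P_i}$ coincide. Since $P\mapsto\Gamma_P$ has rank at least two, these points have codimension at least two in $Z$. By Theorem~\ref{conn}, all components at $y$ have the same exponents.

The connected group $GL_j\otimes I_s$, acting on the first $j$ summands, fixes $\pi(y)$ and therefore fixes $y$. Its permutation matrices preserve $Z$ and permute the exponents. Thus $m_1=\cdots=m_j$. This holds for each of the finitely many points $y$, which proves the lemma. \qed
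\end{proof}

Fix $l\ge1$ and put $k=2l+1$ and $N=(k+1)s$. Let $\chi_0$ and $\chi_1$ be the local inverses of $\varphi$ through $X_0$ and $X_1$, defined on a ball $\cB$ about $\varphi(X_0)$. We take $\cB$ so small that Lemma~\ref{spread} applies with $j=l+1$, and that the following hold for all $P,P'\in\chi_0(\cB)$ and $Q\in\chi_1(\cB)$.
\begin{itemize}
\item[(a)] If a factor $\Gamma_P$ of $D(P,\cdot)$ vanishes at $Q$, then $\Gamma\in\cG$.
\item[(b)] For $\Gamma\in\cG$, the polynomial $\Gamma_P$ does not divide $D(Q,\cdot)$, and it divides $D(P',\cdot)$ only if $\Gamma_P=\Gamma_{P'}$.
\end{itemize}

We say that $a_1,\ldots,a_{k+1}\in\cB$ are in \emph{general position} if, for $i\ne i'$,
\[
D(\chi_e(a_i),\chi_{e'}(a_{i'}))\ne0\quad(e,e'\in\{0,1\}),\qquad
\Gamma_{\chi_0(a_i)}\ne\Gamma_{\chi_0(a_{i'})}\quad(\Gamma\in\cG).
\]
These tuples form the complement of a proper analytic subset of $\cB^{k+1}$, which is connected. For such a tuple and $w\in\{0,1\}^{k+1}$, the point $\bigoplus_i\chi_{w_i}(a_i)\in\M_N$ is regular. Let $\psi_w$ be the local inverse of $\varphi$ through it. We call $w$ \emph{balanced} if it has $l+1$ zeros. Let $\cW$ be the set of balanced $w$ with $w_1=0$ and $w_{k+1}=1$, so that $|\cW|=\binom{2l}{l}$.

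Now fix the first $k$ entries $a_1,\ldots,a_k$ of a tuple in general position, and put
\[
a^\circ=a_1\oplus\cdots\oplus a_k,\qquad b=a^\circ\oplus a_1,\qquad
Z=\{a'\oplus a'':a'\in\M_{ks},\ a''\in\M_s\}.
\]
For $w\in\cW$ let $Y_w$ be the local inverse of $\varphi$ on $\M_{ks}$ with $Y_w(a^\circ)=\bigoplus_{i\le k}\chi_{w_i}(a_i)$. For $a'\oplus a''\in Z$ near $b$, the solution $Y_w(a')\oplus\chi_1(a'')$ is regular outside the hypersurface
\[
\Sigma_w=\{a'\oplus a''\in Z:\ D(Y_w(a'),\chi_1(a''))=0\}.
\]

\begin{lemma}\label{distinct}
For distinct $v,w\in\cW$, the germs of $\Sigma_v$ and $\Sigma_w$ at $b$ have no common irreducible component.
\end{lemma}
\begin{proof}
Suppose that $\Sigma$ is a common component. It does not contain the slice $a'=a^\circ$, since $D(Y_w(a^\circ),\cdot)\not\equiv0$. By the Weierstrass preparation theorem, its slice at any $a'$ near $a^\circ$ is a hypersurface passing near $a_1$. So $D(Y_v(a'),\cdot)$ and $D(Y_w(a'),\cdot)$ have a common irreducible factor with a zero near $\chi_1(a_1)$.

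Let $a'\to a^\circ$ with $Y_w(a')\in\cO_{ks,s}$, and let $\Theta$ be a limit of these factors. Then $\Theta$ vanishes at $\chi_1(a_1)$ and divides both
\[
\prod_{i\le k}D(\chi_{w_i}(a_i),\cdot)\qquad\text{and}\qquad\prod_{i\le k}D(\chi_{v_i}(a_i),\cdot).
\]
By general position, only the terms with $i=1$ vanish at $\chi_1(a_1)$. By (a), $\Gamma_{\chi_0(a_1)}$ divides $\Theta$ for some $\Gamma\in\cG$. Lemma~\ref{spread} shows that $\Gamma_{\chi_0(a_i)}$ divides $\Theta$ whenever $w_i=0$.

Choose $i$ with $w_i=0$ and $v_i=1$. By (b) and general position, $\Gamma_{\chi_0(a_i)}$ does not divide the second product. This is a contradiction. \qed
\end{proof}

Let $E$ be the field of rational functions on $\M_N$, and let $K\subset E$ be generated over $\C$ by the entries of $\varphi$. Let $G$ be the Galois group of the normal closure of $E$ over $K$.

\begin{lemma}\label{group}
Some section of $G$ is a primitive permutation group of degree at most $2^{t^2N^2}$ and of order at least $2^{|\cW|}$.
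\end{lemma}
\begin{proof}
\emph{Step 1: a primitive extension.} For a field $K\subset E'\subset E$, say that $v$ and $w$ \emph{agree on $E'$} if $f\circ\psi_v=f\circ\psi_w$ as meromorphic germs for all $f\in E'$. By analytic continuation this does not depend on the tuple in general position.

We may permute the $a_i$ along a path of such tuples, and then restore their order by a path of unitary similarities. Continuation along this loop applies the permutation to the indices $w$ of all the $\psi_w$. Hence agreement is invariant under $\Sym(k+1)$.

All balanced words agree on $K$, and no two agree on $E$. A maximal chain of intermediate fields therefore has consecutive members $E_0\subset E_1$ such that all balanced words agree on $E_0$ but not all agree on $E_1$. Any two balanced words are joined by a sequence of transpositions, and $\Sym(k+1)$ is transitive on the pairs that differ by one transposition. So no such pair agrees on $E_1$. In particular, if $\tau$ exchanges the positions $1$ and $k+1$, then
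\begin{equation}\label{swap}
w\text{ and }\tau w\text{ do not agree on }E_1\qquad(w\in\cW).
\end{equation}

\emph{Step 2: labelling the solutions.} Let $\pi:\cY\to\M_N$ be the normalization of the space of data in the normal closure of $E$, so that $\cY/G=\M_N$. The solutions are the finitely many rational maps $\xi$ from $\cY$ to $\M_N$ with $\varphi\circ\xi=\pi$, and $G$ permutes them. Choose $y\in\pi^{-1}(b)$. Let $\widetilde Z$ be a small irreducible representative of a component of $\pi^{-1}(Z)$ at $y$.

Let $w\in\cW$, and let $y'\in\widetilde Z$ lie over $a'\oplus a''\notin\Sigma_w$. Compose $\pi$ with the local inverse of $\varphi$ through $Y_w(a')\oplus\chi_1(a'')$. Since $\cY$ is locally irreducible, the result is the germ at $y'$ of exactly one solution $\xi_w$. This solution does not depend on $y'$, because $\widetilde Z\setminus\pi^{-1}(\Sigma_w)$ is connected. Its germ at $y'$ factors through $\pi$, so
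\begin{equation}\label{fix}
\text{the stabilizer }G_{y'}\text{ fixes }\xi_w\quad\text{if }y'\in\widetilde Z,\ \pi(y')\notin\Sigma_w .
\end{equation}
At points of $\widetilde Z$ over direct sums in general position we have $\xi_w=\psi_w\circ\pi$.

Each $\xi_w$ defines an embedding $f\mapsto f\circ\xi_w$ of $E$ into $\C(\cY)$. These embeddings coincide on $E_0$. Let $H\subset G$ be the stabilizer of their common restriction to $E_0$, and let $H_w\subset H$ be the stabilizer of the restriction of $\xi_w$ to $E_1$.

\emph{Step 3: ramification.} Fix $w\in\cW$. We claim that the analytic set
\[
T=\{y'\in\widetilde Z:G_{y'}\not\subset H_w\}
\]
has codimension at most one at $y$. Suppose not. Let $\cC=\cY/H_w$, and let $\bar y$ and $\bar Z$ be the images of $y$ and $\widetilde Z$ in $\cC$. The map $\cC\to\M_N$ has local degree $[G_{y'}:G_{y'}\cap H_w]$ at the image of $y'$. It is therefore a local isomorphism at all points of $\bar Z$ outside a set of codimension at least two.

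It follows that $\bar Z$ meets no other component of the preimage of $Z$ in codimension one. By Theorem~\ref{conn}, it is the only component at $\bar y$. Outside a set of codimension two, $\bar Z$ is a connected unramified covering of a ball in $Z$. Removing such a set leaves the ball simply connected, so the covering has one sheet. Hence $\cC\to\M_N$ has local degree one at $\bar y$.

For $f\in E_1$, the function $f\circ\xi_w$ is defined on $\cC$. Thus $f\circ\psi_w$ extends to a single-valued meromorphic function on a neighbourhood of $b$. Take $a_{k+1}$ close to $a_1$ and consider the loop of Step~1 for $\tau$. We can use similarities from $U(2)\otimes I_s$ acting on the first and last summands. These fix $b$, so the loop stays in that neighbourhood. Continuation along it gives $f\circ\psi_{\tau w}=f\circ\psi_w$. This contradicts \eqref{swap} and proves the claim.

\emph{Step 4: independence.} By the claim and \eqref{fix}, $\pi(T)$ contains a component of the germ of $\Sigma_w$ at $b$. By Lemma~\ref{distinct} there is $y'\in T$ with $\pi(y')\notin\Sigma_v$ for all $v\in\cW\setminus\{w\}$. Choose $\sigma_w\in G_{y'}\setminus H_w$. By \eqref{fix}, $\sigma_w$ fixes all these $\xi_v$. In particular $\sigma_w\in H$.

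Let $H$ act on the embeddings of $E_1$ that extend the common embedding of $E_0$. This action is primitive, since there is no field strictly between $E_0$ and $E_1$. Its degree is at most $[E:K]\le2^{t^2N^2}$. The element $\sigma_w$ moves the point given by $\xi_w$ and fixes the points given by the other $\xi_v$. Stabilizing these points one after another thus gives a strictly decreasing chain of subgroups of length $|\cW|$. So the induced permutation group has order at least $2^{|\cW|}$. \qed
\end{proof}

\begin{theorem}\label{lower}
Suppose that \eqref{N} holds and that the condition of Definition~\ref{sep} fails in dimension $s$. Then there is $c>0$ such that, for all $n$,
\[
\mu_n\ge c\,2^{n/s}/n^3 .
\]
For generic $a\in\M_n$, no solution of $\varphi(X)=a$ lies in an $m$-tower over $\F(a)$ with $m<\mu_n$.
\end{theorem}
\begin{proof}
Let $d$ be the degree of the group in Lemma~\ref{group}, so that $\log_2d=O(l^2)$. For large $l$ its order excludes the first two cases of Theorem~\ref{prim}. In the third case $m^\rho\le d$, and
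\[
\binom{2l}{l}\le\log_2(m!^\rho\rho!)\le m\log_2d+(\log_2d)^2 .
\]
Hence $m\ge c'4^l/l^3$ for some $c'>0$. Lemma~\ref{tower}\,ii) gives $\mu_N\ge m$ for $N=(2l+2)s$.

If $X\in\M_n$ is generic, then $X\oplus z$ is regular. So $\mu_n\le\mu_{n+1}$ by Lemma~\ref{tower}\,i), and the bound follows for all $n$ after adjusting the constant. Finally, every solution for generic data is generic. \qed
\end{proof}

The constant $c$ does not depend on $\F$. For almost all complex data we may therefore add the conjugates of the data to the ground field. The conjugate of a tower is a tower, so the bound also applies to methods based on Schur, QZ or singular value decompositions.

\section{Applications}
\subsection{$\star$-equations}
Let $f(X,Y)$ be an $r$-tuple of rational expressions in two $r$-tuples of matrices, and consider
\begin{equation}\label{star}
f(X,X^\star)=a .
\end{equation}
Since $X$ includes the coefficients, their transposes may occur as well. The expressions $f^*(X,Y):=f(Y^\star,X^\star)^\star$ are again rational in $X$ and $Y$. We call $\widehat\varphi=(f,f^*)$ the \emph{doubled system}.

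\begin{corollary}\label{starcor}
Suppose that $(z,z^\star)$ is a regular point of $\widehat\varphi$ for some $z\in\M_1$.
\begin{itemize}
\item[i)] If $\widehat\varphi$ is separated, then every regular solution of \eqref{star} lies in an $O(n^2)$-tower of length $O(n)$ over $\F(a,a^\star)$.
\item[ii)] Otherwise there is $c>0$ such that, for large $n$ and almost all complex $a$, no solution lies in an $m$-tower over this field with $m<2^{cn}$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\star=H$. Then $X$ is a regular solution if and only if $(X,X^H)$ is a regular solution of the doubled system. Also, $(a,a^H)$ is generic for almost all $a$, and $X^H$ lies in the conjugate of any tower containing $X$. So Theorems~\ref{upper} and~\ref{lower} apply directly.

Let $\star=\top$, and take $z\in\F^r$. The point $(X,X^\top)$ is regular for $X=zI$, hence for generic $X$. Part i) follows from Theorem~\ref{upper} and Lemma~\ref{tower}\,i).

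For ii), let $N\ge2n$ and choose $W$ over $\F$ with $W^\top W=\left[\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right]\oplus I_{N-2n}$. For $X,Y\in\M_n$ put $\widetilde X=W(X\oplus Y^\top\oplus zI)W^{-1}$. Then $\widetilde X^\top=W(Y\oplus X^\top\oplus zI)W^{-1}$, and
\[
f(\widetilde X,\widetilde X^\top)=W\big(f(X,Y)\oplus f^*(X,Y)^\top\oplus f(z,z)I\big)W^{-1}.
\]
The point $\widetilde X$ is regular for \eqref{star} when $X=Y=zI$, hence when $(X,Y)$ is generic. By Lemma~\ref{tower}\,i), the value of $\mu$ for \eqref{star} in dimension $N$ is at least its value for $\widehat\varphi$ in dimension $n$. Now apply Theorem~\ref{lower}. \qed
\end{proof}

If the Newton step is a $\star$-Sylvester equation, then the derivative of the doubled system has the second form in Corollary~\ref{newton}. Under the hypothesis of Corollary~\ref{starcor}, every such equation therefore falls under case i).

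\subsection{Word equations}
Let $w$ be a word in the letters $X$ and $B$ that contains $X$. Following \cite{HLR}, $w$ is \emph{totally decomposable} if it arises from $X$ by the operations
\[
w\mapsto Bw,\qquad w\mapsto wB,\qquad w\mapsto(wB^e)^mw\quad(e\ge0,\ m\ge1).
\]
A group is \emph{uniquely divisible} if each element has exactly one $m$th root for each $m\ge1$. For a totally decomposable word, $w(X,B)=C$ has a unique solution in every such group \cite[Lemma 1.3]{HLR}. Conjecture 1.4 of \cite{HLR} asserts that no other word equation is always solvable there. This is the implication ii)$\Rightarrow$i) below.

\begin{theorem}\label{word}
The following are equivalent.
\begin{itemize}
\item[i)] The word $w$ is totally decomposable.
\item[ii)] The equation $w(X,B)=C$ has a solution for all $B,C$ in every uniquely divisible group.
\item[iii)] The matrix equation $w(X,B)=C$ is separated.
\end{itemize}
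For every other word there is $c>0$ with $\mu_n\ge c\,2^n/n^3$.
\end{theorem}
\begin{proof}
Condition \eqref{N} holds at $X=B=1$, and i)$\Rightarrow$ii) was just quoted.

Assume ii). Then there is a solution expressed in $B$ and $C$ by products and rational powers \cite[Section 3]{HLR}. It is valid in the uniquely divisible group of noncommutative power series in $B-1$ and $C-1$ with constant term $1$. These series converge for matrices near $I$, where they give the principal powers. A principal power of a matrix is rational in its entries and in roots of its eigenvalues. Thus $\mu_n\le n$ for large $n$, and Theorem~\ref{lower} gives iii).

It remains to deduce i) from the separation condition in dimension one. This also gives the last assertion, by Theorem~\ref{lower} with $s=1$. Let $w$ contain $d$ letters $X$, and let $c_j$ be the number of letters $B$ before the $(j+1)$st of them. The word polynomial of \cite{HLR} is
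\[
p(\xi,\eta)=\sum_{j=0}^{d-1}\xi^j\eta^{c_j}.
\]
For scalar points $P=(x,b)$ and $Q=(x',b')$, the determinant of $J(P,Q)$ is a monomial times $p(x/x',b/b')$. So the factors of $D(P,\cdot)$ that vary with $P$ define translates of the components of $p=0$, and of their inverses, in the group $(\C^*)^2$. The translates of an irreducible curve form a one-parameter family only if the curve is a coset of a subtorus. Hence Sylvester factors correspond to binomial factors of $p$.

The other solutions with the same data as $(x,b)$ are $(\zeta x,b)$, where $\zeta^d=1$ and $\zeta\ne1$. Since $p$ is real, separation implies that each $(\zeta,1)$ lies on a binomial factor of $p$. The roots of $p(\xi,1)=1+\cdots+\xi^{d-1}$ are simple, so $(\zeta,1)$ lies on no other factor. The leading coefficient of $p$ in $\xi$ is a power of $\eta$, so every irreducible factor other than $\eta$ passes through some $(\zeta,1)$. Therefore
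\[
p=\eta^{c_0}\prod_\theta p_\theta ,
\]
where $p_\theta$ has constant term $1$ and its exponents lie on the line of slope $\theta$ through the origin.

The terms of $p$ on an edge of slope $\theta$ of its Newton polygon add up to a monomial times $p_\theta$. So all coefficients of $p_\theta$ are $0$ or $1$. Putting $\eta=1$, we find that $\{0,\ldots,d-1\}$ is the direct sum of the sets $S_\theta$ of $\xi$-exponents of the $p_\theta$. We apply de Bruijn's theorem on number systems \cite{dB} to these sets together with $\{0,d,2d,\ldots\}$. It gives integers $1=n_1\mid n_2\mid\cdots\mid n_{\nu+1}=d$ such that the progressions $\{0,n_i,\ldots,n_{i+1}-n_i\}$ can be partitioned into groups whose sums are the $S_\theta$.

Consequently $c_j-c_0$ is a linear function of the digits of $j$ in this mixed radix system. The difference $c_j-c_{j-1}$ is then a number $e_i\ge0$ that depends only on the largest $i$ with $n_i\mid j$. Put $w_1=X$ and $w_{i+1}=(w_iB^{e_i})^{n_{i+1}/n_i-1}w_i$. Then $w$ equals $w_{\nu+1}$ up to powers of $B$ at its two ends, which proves i). \qed
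\end{proof}

\subsection{Two examples}
As Theorem~\ref{word} illustrates, a scalar computation is often enough. Suppose that for $n=1$ a system satisfying \eqref{N} has at least two solutions for generic data, and that none of the factors varying with $P$ is a Sylvester factor. Constant factors do not vanish at regular points, so Theorem~\ref{lower} applies with $s=1$.

\begin{example}
Consider $X+BX^{-j}A=C$ with an integer $j\ge1$. For $j=1$ the derivative is $H\mapsto H-BX^{-1}HX^{-1}A$, and Corollary~\ref{newton} applies. For $j\ge2$ take $P=(x,a,b)$ and $Q=(x',a',b')$. The numerator of $\det J(P,Q)$ is
\[
x^jx'^j-ba'\,(x^{j-1}+x^{j-2}x'+\cdots+x'^{j-1}).
\]
It is irreducible in $Q$, and the ratios of its coefficients determine both $x$ and $b$. Likewise $J(Q,P)$ gives one irreducible factor, which determines $x$ and $a$. The scalar equation has $j+1$ solutions, so $\mu_n\ge c\,2^n/n^3$. The triple $(A,A^H,C)$ is generic for almost all complex $A$ and Hermitian $C$. The bound therefore holds for the Hermitian solutions of $X+A^HX^{-j}A=C$.
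\end{example}

\begin{example}
The $\star$-Riccati equation $AX+X^\star B+X^\star X=C$ falls under case i) of Corollary~\ref{starcor}. Now replace $X^\star B$ by $XB$. Write $y,u,v$ for the variables of the doubled system that stand for $X^\star,A^\star,B^\star$, and let primes denote the coordinates of $Q$. For $n=1$,
\[
\det J(P,Q)=(a+y+b')(v+u'+x')-yx' .
\]
This is an irreducible quadric in either argument, and it depends on three parameters of the other. The scalar doubled system has two solutions. Hence $AX+XB+X^\star X=C$ falls under case ii).
\end{example}

\section{Conclusion}
We have considered square rational systems with free right-hand sides and a regular scalar point. For these, eigenvalue problems of subexponential order suffice exactly when distinct solutions are separated by Sylvester factors of the Newton step. In that case order $O(n^2)$ is already enough. Three questions remain open. We do not know whether order $O(n)$ always suffices for separated systems, as it does for the classical equations. We do not know whether the pencils in Theorem~\ref{upper} can always be formed with polynomially many operations. Finally, we have no bound on the first dimension in which separation can fail; such a bound would turn Definition~\ref{sep} into a finite test.

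\end{document}
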